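# A short proof of asymptotic normality for kernel regression on vector and function spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kankanala, Schafgans and Zinde-Walsh (2023) state a central limit theorem for the Nadaraya-Watson estimator on a finite product of metric spaces, for regressors that need not have a density. We give a proof in three short steps. One linear identity yields the limit law and, after taking expectations, the centering at the exact mean. No integral formula for kernel moments and no expansion of the denominator is needed. The normalization printed in 2023 is incorrect in general. We prove the theorem with the corrected normalization of Schafgans and Zinde-Walsh (2026) and also find the true limit of the original statistic. Away from mass points the argument extends to strongly mixing samples.

## 1 Introduction

Consider estimating, at a fixed point $x$, the function $m$ in

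$$Y=m(X)+u,\qquad E(u|X)=0. \tag{1}$$

The response $Y$ is real, and $X=(X^1,\dots,X^q)$ lies in a product $\Xi^{[q]}$ of $q$ metric or semi-metric spaces. This covers regression on $R^q$, on one function, and on several objects of different kinds. We write $\|x^j-z^j\|_j$ for the distance in the $j$th factor. For a bandwidth vector $h=(h^1,\dots,h^q)$ that depends on the sample size $n$, the small cube and its probability are

$$C(x,h)=\{z:\|x^j-z^j\|_j\le h^j,\ j=1,\dots,q\},\qquad p_n=P_X(C(x,h)). \tag{2}$$

The main result of Kankanala, Schafgans and Zinde-Walsh (2023, Theorem 1), henceforth KSZ, is the asymptotic normality of the Nadaraya-Watson (NW) estimator around its exact mean when $np_n\to\infty$. It requires either a type I kernel, meaning one bounded away from zero on its support, or a doubling condition on $P_X$. Items A-C describe the closest existing proofs and items D-F describe what is done here.

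**A** For a single metric, limit laws are due to Masry (2005), Ferraty et al. (2007) and Geenens (2015), among others. Ferraty et al. use a type I kernel, write its moments as integrals of its derivative, and decompose the mean of the ratio to second order. Chowdhury and Chaudhuri (2020, Theorem 4) need only upper and lower bounds on a type I kernel, but they center at a random quantity, the conditional mean given the regressors.

**B** On $\Xi^{[q]}$, KSZ represent each kernel moment as a sum of $2^q$ integrals involving mixed partial derivatives, and derive bounds from this representation (their Lemmas A.1-A.5). They then treat the numerator, the denominator and the bias separately, the last by expanding the reciprocal of the denominator (Lemmas C.2-C.5 and Proposition C.1).

**C** Schafgans and Zinde-Walsh (2026), henceforth SZ, give the most recent version. They change the normalization and allow non-product kernels, Hölder continuous $m$ and strong mixing. As described in their Section 3, the proof again starts from the moment representations and then follows Masry (2005), whose method uses large and small blocks.

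**D** We center the responses at the constant that makes the kernel-weighted residual have mean exactly zero. The error of the estimator, multiplied by its denominator, is then a centered i.i.d. sum. Lyapunov's theorem gives its limit, and the fact that its mean is zero controls the mean of the estimator. This is the whole proof (Appendix A). It is the same for every $q$, for both types of kernel, and with or without a mass point at $x$. The kernel need not be differentiable, monotone or of product form.

**E** As printed, Theorem 1 of KSZ is false unless $m(x)=0$ or $P_X$ is concentrated at $x$, because it standardizes by the variance of the uncentered numerator. Our Theorem 1 has the normalization of SZ and holds under hypotheses weaker than those of KSZ. Theorem 2 gives the normal limit of the statistic that KSZ print.

**F** A telescoping sum carries the limit law over to the mixing samples of SZ when $x$ is not a mass point. At a mass point the mixing statement can fail.

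The tools are classical; our contribution is to show that they suffice. Centering at a ratio of expectations is standard and appears in Masry (2005). The identity for the mean of a ratio is that of Hartley and Ross (1954) in survey sampling. Bounding a kernel between indicators is familiar from Györfi et al. (2002) and Ferraty and Vieu (2006). The telescoping sum in F is a form of the dependent Lindeberg method of Rio (1995), applied to kernel estimators by Coulon-Prieur and Doukhan (2000) and Bardet et al. (2008).

Section 2 gives the notation and hypotheses, Section 3 states the results, and Section 4 concludes. Appendix A proves the main theorem and Appendix B proves the others.

## 2 The set-up

Throughout, $\bar h=\max_j h^j\to0$ as $n\to\infty$, and the distances $\|x^j-X^j\|_j$ are random variables. Assumptions 1-4 are each implied by the assumption with the same number in KSZ.

### 2.1 The kernel

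Observation $i$ receives the weight

$$K_i=K\left(\frac{\|x^1-X_i^1\|_1}{h^1},\dots,\frac{\|x^q-X_i^q\|_q}{h^q}\right).$$

On $R^q$ a symmetric product kernel applied to signed differences gives weights of this form.

**Assumption 1** *(a) $K:[0,\infty)^q\to[0,1]$ is measurable and vanishes outside $[0,1]^q$.*

*(b) $\kappa_\varepsilon:=\inf_{[0,\varepsilon]^q}K>0$ for every $0<\varepsilon<1$.*

*(c) (Type I) $\kappa_1>0$.*

The upper bound 1 costs nothing, since rescaling $K$ changes neither the estimator nor its standardizations. KSZ take $K(w)=\prod_j k(w^j)$ with $k$ non-increasing on $[0,1]$ and with support reaching 1. After division by $k(0)^q$ such a kernel has $\kappa_\varepsilon=(k(\varepsilon)/k(0))^q$. It therefore satisfies (a) and (b), and it satisfies (c) under their Assumption 1(d). The monotone kernels of SZ are covered in the same way.

### 2.2 The local constant (NW) estimator

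The estimator of Nadaraya (1964) and Watson (1964) is

$$\widehat m(x)=\frac{A_n}{B_n},\qquad A_n=\frac1n\sum_{i=1}^nK_iY_i,\qquad B_n=\frac1n\sum_{i=1}^nK_i. \tag{3}$$

We set $\widehat m(x)=0$ when $B_n=0$; any other fixed value would do. The bias is the exact one, $bias(\widehat m(x))=E\widehat m(x)-m(x)$.

### 2.3 Assumptions

**Assumption 2** *(a) The pairs $(Y_i,X_i)$ are independent copies of $(Y,X)$.*

*(b) The function $\mu_2(z)=E(u^2|X=z)$ is continuous and positive at $x$. For some $r>2$, $E(|u|^r|X=z)$ is bounded for $z$ near $x$.*

**Assumption 3** *(a) $m$ is continuous at $x$.*

*(b) For some $\delta>0$, $|m(z)-m(x)|=O(\max_j\|x^j-z^j\|_j^\delta)$ for $z$ near $x$.*

KSZ have $r=4$ and $\delta=1$. We use Assumption 3(b) only for the size of the bias.

### 2.4 The conditioning probability measures

**Assumption 4** *(a) $np_n\to\infty$.*

*(b) There are constants $0<\varepsilon<1$ and $C_F<\infty$ with $p_n\le C_FP_X(C(x,\varepsilon h))$ for all large $n$.*

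Let $p_\infty=P_X(C(x,0))$ be the probability that $X$ is at distance zero from $x$. By dominated convergence $p_n\to p_\infty$. We call $x$ a mass point if $p_\infty>0$.

## 3 Asymptotic normality of the kernel estimator

### 3.1 NW estimator in product space

The scale of the estimator is $\sigma_n$, where

$$\sigma_n^2=\frac{\mu_2(x)\,EK_1^2}{n\,(EK_1)^2}. \tag{4}$$

**Theorem 1** *Let Assumptions 1(a,b), 2 and 3(a) hold, together with one of the following: (i) Assumptions 1(c) and 4(a); (ii) Assumption 4(a,b); (iii) $nEK_1^2\to\infty$. Then*

$$\frac{\widehat m(x)-m(x)-bias(\widehat m(x))}{\sigma_n}\to_d N(0,1). \tag{5}$$

Cases (i) and (ii) are the two cases of KSZ, and each implies (iii). The next result puts (5) in the form they use.

**Theorem 2** *Under the hypotheses of Theorem 1, for every real $c$,*

$$\frac{EB_n}{\sqrt{var(A_n-cB_n)}}\big(\widehat m(x)-m(x)-bias(\widehat m(x))\big)\to_d N\left(0,\ \frac{\mu_2(x)}{\mu_2(x)+(1-p_\infty)(m(x)-c)^2}\right). \tag{6}$$

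*In particular, the limit is standard normal for $c=m(x)$.*

**Remarks.** 1. KSZ assert a standard normal limit for $c=0$. By (6) this holds exactly when $m(x)=0$ or $p_\infty=1$. For example, let $X$ be uniform on $[-1,1]$ and $Y=1+u$, with $u$ standard normal and independent of $X$. Take $x=0$, the uniform kernel and $h=n^{-1/2}$. All their assumptions hold, and their statistic tends to $N(0,1/2)$.

2. The discrepancy arises where KSZ use their Lemma C.3 to replace $B_n$ by $EB_n$. The relative error of this replacement tends to zero. The absolute error is about $m(x)(1-B_n/EB_n)$, which in general has the order of $\sigma_n$.

3. Case (iii) holds whenever $nP_X(C(x,\varepsilon h))\to\infty$ for some $\varepsilon<1$. At any support point this is achieved by letting $h$ shrink slowly enough. Thus (5) applies to the Epanechnikov kernel even when small cube probabilities decay exponentially and doubling fails.

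In cases (i) and (ii) the rates can be expressed through $p_n$.

**Theorem 3** *Let case (i) or (ii) of Theorem 1 hold, together with Assumption 3(b).*

*(a) $np_n\sigma_n^2$ is bounded away from zero and infinity, and $bias(\widehat m(x))=O(\bar h^\delta+(np_n)^{-1})$.*

*(b) If $np_n\bar h^{2\delta}\to0$, then $bias(\widehat m(x))=o(\sigma_n)$ and $(\widehat m(x)-m(x))/\sigma_n\to_dN(0,1)$.*

*(c) If in addition $EK_1^s/p_n\to\bar B_s$ for $s=1,2$, then*

$$\sqrt{np_n}\,(\widehat m(x)-m(x))\to_dN\big(0,\ \mu_2(x)\bar B_2/\bar B_1^2\big).$$

Parts (b) and (c) contain Theorems 2 and 3 of KSZ, with the variance corrected. Indeed $var A_n=O(p_n/n)$, so their bandwidth condition $\bar h^2/var A_n\to0$ implies $np_n\bar h^2\to0$. By (B.1) below, their Assumption 5 is equivalent to the existence of the limits in (c).

### 3.2 NW estimator under strong mixing

Let $\alpha(l)$ be the supremum of $|P(D\cap D')-P(D)P(D')|$ over all $j$, all events $D$ determined by the observations up to $j$, and all events $D'$ determined by those from $j+l$ on.

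**Assumption 5** *The sequence $(Y_i,X_i)$ is strictly stationary with the marginal law of $(Y,X)$, and $\alpha(l)^{1-2/r}=O(l^{-2})$. For some constant $M$, all $j\ne k$ and all large $n$,*

$$P\big(X_j\in C(x,h),\,X_k\in C(x,h)\big)\le Mp_n^2,\qquad E\big(|Y_jY_k|\,\big|\,X_j,X_k\big)\le M.$$

This follows from Assumptions 3(a), 3(e) and 6 of SZ, with $r=2+\zeta$ in their notation. We read their conditional moment condition 3(c) as a bound near $x$, as in our Assumption 2(b).

**Theorem 4** *Suppose $p_\infty=0$. Then cases (i) and (ii) of Theorem 1, and Theorem 3, remain true with Assumption 5 in place of Assumption 2(a).*

The restriction $p_\infty=0$ is absent from Theorem 1 of SZ, but it cannot be dropped. Take $X_i\equiv x$ and $u_i=\eta_i+\eta_{i-1}$ with independent standard normal $\eta_i$. Then $\widehat m(x)$ is a Gaussian sample mean with variance asymptotic to $4/n$, whereas $\sigma_n^2=2/n$.

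## 4 Conclusions

For independent data, the geometry of the regressor space enters the limit theorem through two facts only: the weights vanish outside a shrinking neighbourhood of $x$, and $nEK_1^2\to\infty$. The type I and doubling conditions serve to verify the second fact and to express the rate through $p_n$. Kernel moments never have to be computed. We have not treated the local linear estimator, which is the subject of a separate theorem in KSZ.

## A Proof of the main theorem

Besides Slutsky's lemma, we use one limit theorem, that of Lyapunov (Billingsley, 1995, Theorem 27.3). Suppose that for each $n$ the variables $\xi_1,\dots,\xi_n$ are i.i.d. with mean zero, and that $nE|\xi_1|^r/(nE\xi_1^2)^{r/2}\to0$ for some $r>2$. Then $\sum_i\xi_i/\sqrt{nE\xi_1^2}\to_dN(0,1)$.

**Proof of Theorem 1.** Write $\widehat m=\widehat m(x)$ and take $n$ large.

*Step 1: the denominator.* In case (ii) take $\varepsilon$ and $C_F$ from Assumption 4(b), and in case (i) put $\varepsilon=C_F=1$. Taking expectations in

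$$\kappa_\varepsilon^2\,1\{X_1\in C(x,\varepsilon h)\}\le K_1^2\le K_1\le 1\{X_1\in C(x,h)\}$$

gives

$$\kappa_\varepsilon^2\,p_n/C_F\le EK_1^2\le EK_1\le p_n. \tag{A.1}$$

Hence $nEK_1^2\to\infty$ in all three cases. For $S=B_n/EB_n$, independence and $K_1^2\le K_1$ give

$$E(1-S)^2\le\frac{EK_1^2}{n(EK_1)^2}=\frac{\sigma_n^2}{\mu_2(x)}\le\frac1{nEK_1^2}\to0. \tag{A.2}$$

*Step 2: the limit law.* Put $\theta=E[K_1m(X_1)]/EK_1$ and $\xi_i=K_i(Y_i-\theta)$. Then $E\xi_i=0$, and

$$S\,(\widehat m-\theta)=\frac1{nEK_1}\sum_{i=1}^n\xi_i. \tag{A.3}$$

This holds also when $S=0$, since both sides then vanish.

Let $J$ be the smallest closed interval containing the values of $m$ on $C(x,h)$. Its length $\omega_n$ tends to zero by continuity. It contains $m(x)$, and it contains $\theta$, which is a weighted average of those values. By Assumption 2(b) and $K_1^r\le K_1^2$,

$$E\xi_1^2=E\big[K_1^2\{\mu_2(X_1)+(m(X_1)-\theta)^2\}\big]=(\mu_2(x)+o(1))\,EK_1^2,\qquad E|\xi_1|^r=O(EK_1^2).$$

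The Lyapunov ratio is therefore $O((nEK_1^2)^{1-r/2})\to0$. So the right side of (A.3), divided by $\sigma_n$, tends in law to $N(0,1)$. Since $S\to_p1$ by (A.2),

$$(\widehat m-\theta)/\sigma_n\to_dN(0,1). \tag{A.4}$$

*Step 3: the mean.* The estimator is integrable, being bounded by $\sum_i|Y_i|1\{X_i\in C(x,h)\}$. Both sides of (A.3) have mean zero, so

$$E\widehat m-\theta=E[(1-S)(\widehat m-\theta)]. \tag{A.5}$$

As $S$ depends only on the regressors, on the right we may replace $\widehat m$ by $\bar m=E(\widehat m|X_1,\dots,X_n)$. If $S>0$, then $\bar m=\sum_iK_im(X_i)/\sum_iK_i\in J$. If $S=0$, then $\bar m=0$. In both cases $|\bar m-\theta|\le\omega_n+|\theta|\,|1-S|$. By (A.2),

$$|E\widehat m-\theta|\le\omega_nE|1-S|+|\theta|\,E(1-S)^2=O(\omega_n\sigma_n+\sigma_n^2)=o(\sigma_n). \tag{A.6}$$

Thus $\theta$ can be replaced by $E\widehat m=m(x)+bias(\widehat m(x))$ in (A.4), which gives (5). ■

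## B Proofs of the remaining theorems

We keep the notation of Appendix A.

**Proof of Theorem 2.** First, $(EK_1)^2/EK_1^2\to p_\infty$. If $p_\infty=0$, this follows from the Cauchy-Schwarz bound $(EK_1)^2\le p_nEK_1^2$. If $p_\infty>0$, it follows because $EK_1^s\to K(0)^sp_\infty>0$ for $s=1,2$, by dominated convergence. Next,

$$n\,var(A_n-cB_n)=E\big[K_1^2\{\mu_2(X_1)+(m(X_1)-c)^2\}\big]-(\theta-c)^2(EK_1)^2.$$

Using the continuity of $m$ and $\mu_2$ at $x$, and $\theta\to m(x)$, we obtain

$$\frac{n\,var(A_n-cB_n)}{EK_1^2}\to\mu_2(x)+(1-p_\infty)(m(x)-c)^2. \tag{B.1}$$

Since $(\sigma_nEB_n)^2=\mu_2(x)EK_1^2/n$, (6) follows from (5). ■

**Proof of Theorem 3.** The order of $\sigma_n^2$ follows from (A.1). Also $|\theta-m(x)|\le\omega_n=O(\bar h^\delta)$, and adding (A.6) gives the bound on the bias. Part (b) follows from (a) and (5). For (c), note that $\bar B_1>0$ by (A.1) and that $np_n\sigma_n^2\to\mu_2(x)\bar B_2/\bar B_1^2$. ■

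For Theorem 4 we also need the inequality of Davydov (1968). Write $cov(F,G)=E(FG)-EF\,EG$. If $F$ is determined by the observations up to $j$ and $G$ by those from $j+l$ on, then

$$|cov(F,G)|\le c_0\,\alpha(l)^{1-2/r}\,\|F\|_{L^r}\|G\|_{L^r}, \tag{B.2}$$

where $c_0$ is an absolute constant. Complex variables are covered by separating real and imaginary parts. Put

$$\lambda=np_n,\qquad I_i=1\{X_i\in C(x,h)\},\qquad U_i=(1+|Y_i|)I_i.$$

Assumptions 2(b) and 3(a) give $EU_1\le EU_1^2\le EU_1^r=O(p_n)$.

**Lemma B.1** *Under the hypotheses of Theorem 4, let $F_j$ be a function of the first $j$ observations and $G_k$ a function of the $k$th, with $|F_j|\le U_j$ and $|G_k|\le U_k$. Then, uniformly over such functions,*

$$\sum_{1\le j<k\le n}|cov(F_j,G_k)|=o(\lambda).$$

**Proof of Lemma B.1.** We have $U_jU_k\le I_jI_k(|Y_jY_k|+U_j+U_k)$. Assumption 5 and Hölder's inequality then give

$$EU_jU_k\le M^2p_n^2+2\|U_1\|_{L^r}(Mp_n^2)^{1-1/r}=O(p_n^{2-1/r}).$$

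Hence $|cov(F_j,G_k)|\le EU_jU_k+(EU_1)^2=O(p_n^{2-1/r})$. By (B.2) this covariance is also $O(p_n^{2/r}(k-j)^{-2})$. For $a,b>0$,

$$\sum_{l\ge1}\min(a,b/l^2)\le\int_0^\infty\min(a,b/t^2)\,dt=2\sqrt{ab}.$$

The double sum is therefore $O(np_n^{1+1/(2r)})$, which is $o(\lambda)$ because $p_n\to0$. ■

**Proof of Theorem 4.** Relations (A.1), (A.3) and (A.5) do not use independence. Both $K_i$ and $|\xi_i|$ are at most a constant times $U_i$. By Lemma B.1, the sum of the $K_i$, or of the $\xi_i$, over any subset of $\{1,\dots,n\}$ has variance $O(\lambda)$. Writing $T$ for the right side of (A.3), we get

$$E(1-S)^2=O(\lambda^{-1}),\qquad ET^2=O(\lambda^{-1}). \tag{B.3}$$

*The limit law.* Fix a real $t$. Put $e_k=\exp\big(\mathrm it\xi_k/\sqrt{n\mu_2(x)EK_1^2}\big)$ and $\Pi_k=e_1\cdots e_k$, with $\Pi_0=1$. Then $|e_k-1|\le O(\lambda^{-1/2})U_k$, and

$$E\Pi_k=E\Pi_{k-1}\,Ee_k+cov(\Pi_{k-1},e_k),\qquad \Pi_{k-1}=1+\sum_{j<k}\Pi_{j-1}(e_j-1).$$

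Iterate the first identity, using $|Ee_k|\le1$, and substitute the second. By Lemma B.1,

$$\Big|E\Pi_n-\prod_{k=1}^nEe_k\Big|\le\sum_{j<k}\big|cov\big(\Pi_{j-1}(e_j-1),\,e_k-1\big)\big|=O(\lambda^{-1})\,o(\lambda)\to0.$$

Here $E\Pi_n$ is the characteristic function of $T/\sigma_n$. The product is the same characteristic function for an independent sample, and it tends to $e^{-t^2/2}$ by Step 2 of Appendix A. Since $S\to_p1$ by (B.3), (A.4) holds.

*The mean.* We show that (A.5) is $O(\lambda^{-1})$. Let $H=\{S<1/16\}$. Outside $H$ we have $|\widehat m-\theta|\le16|T|$, so that region contributes $O(\lambda^{-1})$ by Cauchy-Schwarz and (B.3). On $H$ the integrand is at most $|\theta|+\max_iU_i$ in absolute value, and $P(H)=O(\lambda^{-1})$. It remains to bound $E[1_H\max_iU_i]$.

Cut $\{1,\dots,n\}$ into eight consecutive parts whose sizes differ by at most one. Let $H_s$ be the event that the sum of the $K_i$ over part $s$ is below $nEK_1/16$. Then $H\subset H_s$. That sum has mean asymptotic to $nEK_1/8$ and variance $O(\lambda)$, so $P(H_s)=O(\lambda^{-1})$ by Chebyshev's inequality.

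Set $a_n=\alpha(\lfloor n/8\rfloor)^{1-2/r}$. Then $\alpha(\lfloor n/8\rfloor)\le a_n=O(n^{-2})=O(\lambda^{-2})$, and so

$$P(H_6\cap H_8)\le P(H_6)P(H_8)+a_n=O(\lambda^{-2}).$$

The maximum $V$ of the $U_i$ over parts 1-4 satisfies $\|V\|_{L^r}\le(nEU_1^r)^{1/r}=O(\lambda^{1/r})$. Applying (B.2) to $V$ and the indicator of $H_6\cap H_8$ gives

$$E[V1_H]\le\|V\|_{L^r}\big(P(H_6\cap H_8)+c_0a_n\big)=O(\lambda^{1/r-2})=O(\lambda^{-1}).$$

The maximum over parts 5-8 is handled in the same way with $H_1\cap H_3$.

Thus $E\widehat m-\theta=O(\lambda^{-1})=o(\sigma_n)$, and (5) follows from (A.4). The proof of Theorem 3 goes through with this bound in place of (A.6). ■
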